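# The Cost of Non-Planarity to Network Operators in Selfish Routing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scherrer, Perrig, and Schmid measure the cost of selfish routing to network operators by the sum of all link latencies, and give small bounds on the resulting Price of Anarchy for two families of networks. We determine how far such bounds extend in undirected networks in which every path is available. Consider networks with $m$ links that become planar when $k$ links are deleted. For affine latencies and latency-only information, the worst Price of Anarchy to operators is $(\Theta(m/(k+1)))^{k+1}$. It is therefore linear in $m$ on planar networks and exponential in general. Under perfect information, with one origin-destination pair per end-host, the same lower bound holds, and the upper bound holds with an additional factor $m^6$. The lower bounds use linear latencies and widely spread demands. Under either information assumption they are attained on a network where the other assumption is almost optimal.

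## 1 Introduction

The inefficiency of selfish routing is usually judged by the total latency of the users. For this objective, the worst Price of Anarchy of Wardrop equilibria depends on the latency functions and not on the topology [13]. For affine latencies it is $4/3$ [15].

Scherrer, Perrig, and Schmid [16] added the viewpoint of network operators, whose cost is the unweighted sum of the link latencies. They also compared end-hosts that only measure latencies (LI) with end-hosts that have perfect information (PI). For polynomials of degree $p$, they bound the operators' Price of Anarchy by $2$ on a family of parallel-link networks and by $1+2p/3$ on uniform ladders. They take this as an indication that selfish routing is cheap for operators, and leave the general role of the topology open. We address two questions raised by their work:

- ***Impact of topology:*** Which guarantee can operators obtain in other networks, and which property of a network controls it?
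- ***Impact of information:*** How much can operators gain or lose by giving end-hosts perfect information?

### 1.1 Practical Motivation

An operator who adopts source-based path selection gives up control over the load on each link, and must decide whether to publish load information. Guarantees for users say little about the consequences. A link that carries a small share of all traffic hardly affects the total latency, even when it is severely congested, but it counts fully for its operator. We show that the congestion of such links can compound, and that planarity limits this effect.

### 1.2 Our Contributions

The *skewness* of a graph is the least number of links whose deletion makes it planar. For undirected networks with at most $m$ links, skewness at most $k<m$, and affine latencies, we prove that the worst LI Price of Anarchy to operators lies between

$$\Big(\frac{m}{720(k+1)}\Big)^{k+1}\qquad\text{and}\qquad\Big(\frac{Cm}{k+1}\Big)^{k+1},$$

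where $C$ is an absolute constant. Table 1 lists the consequences, together with our bounds for PI.

| Networks with $m$ links | LI equilibrium | PI equilibrium |
|---|---|---|
| Planar | $\Theta(m)$ | $\Omega(m)$ and $O(m^7)$ |
| Fixed skewness $k$ | $\Theta(m^{k+1})$ | $\Omega(m^{k+1})$ and $O(m^{k+7})$ |
| Arbitrary | $2^{\Theta(m)}$ | $2^{\Theta(m)}$ |

*Table 1: Worst Price of Anarchy to operators for affine latencies. The PI upper bounds assume one origin-destination pair per end-host.*

The lower bounds (§3) also concern the Value of Information. On one family of networks, LI is almost optimal for operators while PI attains the lower bound. On a second family, the roles are exchanged. In both, the Price of Anarchy to end-hosts is at most $1.07$.

The upper bounds (§4) hold for arbitrary demands and any number of end-hosts. They extend to polynomials of degree at most $p$. For fixed $k$ and $p$, the worst case is then $m^{k+O(p)}$ under both assumptions.

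## 2 Model and First Insights

### 2.1 Model

We use the model of [16]. A network is a connected undirected graph with $m$ links. Each link $\ell$ has a latency function $c_\ell$, a polynomial of degree at most $p\ge1$ with non-negative coefficients. The case $p=1$ is *affine*. A function $c_\ell(f)=a_\ell f$ with *slope* $a_\ell>0$ is *linear*.

There is a finite set $I$ of origin-destination pairs with demands $d_i>0$. As in the ladder networks of [16], each end-host belongs to one pair, so we simply call $i\in I$ a *host*. This restriction is irrelevant under LI.

A path-flow pattern $\mathbf F$ distributes each demand over the simple paths between its endpoints. Let $f^i_\ell$ be the flow of host $i$ on $\ell$, counting both directions, and let $f_\ell=\sum_i f^i_\ell$. The costs to end-hosts and to operators are

$$C^*(\mathbf F)=\sum_\ell f_\ell\,c_\ell(f_\ell),\qquad C^\#(\mathbf F)=\sum_\ell c_\ell(f_\ell).$$

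We write $w_\ell=c_\ell(f_\ell)$, and $w(X)=\sum_{\ell\in X}w_\ell$ for a link set $X$.

### 2.2 Nash Equilibria

Put $\chi=0$ under LI and $\chi=1$ under PI. Host $i$ perceives the link cost

$$\mu^i_\ell=w_\ell+\chi\, c'_\ell(f_\ell)\,f^i_\ell .$$

With $\kappa=p+1$, we have $w_\ell\le\mu^i_\ell\le\kappa w_\ell$.

> **Equilibrium.** A pattern is an equilibrium if every host $i$ uses only paths that are shortest with respect to $\mu^i$.

Equivalently, each host has a *node potential* $\phi_i$ that changes by at most $\mu^i_\ell$ across every link $\ell$, and increases by exactly $\mu^i_\ell$ on each link of each path that the host uses. The $\mu^i$-distance from the origin is such a potential.

For linear latencies, the equilibria are the minimizers of the convex function

$$\Phi=\sum_\ell a_\ell\Big(f_\ell^2+\chi\sum_i (f^i_\ell)^2\Big),$$

because $\partial\Phi/\partial f^i_\ell=2\mu^i_\ell$ (cf. [2, 6]). By strict convexity, their link flows are unique.

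### 2.3 Price of Anarchy and Value of Information

The ratios of the worst equilibrium cost to the optimal cost are denoted by $PoA^{\#0}$ (LI) and $PoA^{\#+}$ (PI) for operators, and by $PoA^{*0}$ and $PoA^{*+}$ for end-hosts. The operators' Value of Information is

$$VoI^\#=1-PoA^{\#+}/PoA^{\#0}.$$

### 2.4 Two Switches

We describe two small networks with linear latencies. Each has a link $AB$ of slope $1$, the *gate*, which is unused under one information assumption (*idle*) and used under the other (*active*). Note that with linear latencies, an operator optimum sends each demand along a path of least total slope.

**Ladder switch.** This is the two-rung ladder of [16]. It is the cycle $A,A',B',B$ with all slopes $1$. One host sends demand $1$ from $A$ to $A'$, and another sends demand $1$ from $B$ to $B'$.

- Under LI, both hosts use their direct link. The gate is idle, and $C^\#=2$ is optimal.
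- Under PI, each host sends $1/8$ around the cycle and perceives cost $15/8$ on both paths. The gate carries $1/4$.

The end-host costs are $2$ and $17/8$, respectively.

**Bridge switch.** Take the cycle $O,A',A,D,B',B$ with the gate $AB$ as a chord. The links $OB$ and $AD$ have slope $3$, and all others have slope $1$. A main host sends demand $2$ from $O$ to $D$. Each of the four cycle links of slope $1$ has a local host with demand $1$ between its ends, which uses that link.

- Under PI, the main host sends $1$ along each side of the cycle. Its potentials at $(O,A',A,B,B',D)$ are $(0,3,6,6,9,12)$. The gate is idle, and $C^\#=14$ is optimal.
- Under LI, the main host sends $6/7$ along each side and $2/7$ along $O,B,A,D$. Its potentials are $(0,13,26,24,37,50)/7$. The gate carries $2/7$.

In both cases, a local host perceives cost at most $3$. Each of its alternatives contains a link of slope $3$, whose latency is at least $3$. Both patterns are thus equilibria. Their end-host costs are $22$ and $152/7$, respectively.

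From now on, we replace the gate by a *diamond*: two $A$–$B$ paths, each with two links of slope $1$. If every host splits its gate flow evenly, all perceived path costs stay the same. So do the end-host costs and the optimal operator costs. In the active equilibrium, each diamond link has latency $\omega_1\in\{1/8,1/7\}$.

## 3 The Drawbacks of Non-Planarity

We attach to the diamond a network that amplifies its latency. This will prove the following theorem.

**Theorem 1.** *Let $k\ge0$, $m\ge110(k+1)$, and $\zeta>0$. There are two networks, each with at most $m$ links, skewness at most $k$, and linear latencies, such that*

$$PoA^{\#0}\le1+\zeta,\qquad PoA^{\#+}\ge\Big(\frac m{720(k+1)}\Big)^{k+1}$$

*in the first, and the same inequalities hold with $PoA^{\#0}$ and $PoA^{\#+}$ exchanged in the second. In both networks, $PoA^{*0}=1$ and $PoA^{*+}\le1.07$.*

**Topology.** Let $h=\lfloor m/(5(k+1))\rfloor\ge22$. The *braid* has stages $q=0,\dots,k$. Stage $q$ has nodes $A^q_i,B^q_i$ for $0\le i\le h$. For $1\le i\le h$, *layer* $n=qh+i$ contains the four links between $\{A^q_{i-1},B^q_{i-1}\}$ and $\{A^q_i,B^q_i\}$.

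Layer 1 is the diamond of a switch, with $A^0_0=A$ and $B^0_0=B$. We use the ladder switch for the first network and the bridge switch for the second. For $q\ge1$, we identify $A^q_0$ with $A^{q-1}_h$, and we add a *return link* $B^{q-1}_0B^q_0$ to the first layer of stage $q$.

Every layer $n\ge2$ meets the earlier layers in two nodes, its *poles*. They are $B^{q-1}_0$ and $A^{q-1}_h$ if the layer has a return link, and $B^q_{i-1}$ and $A^q_{i-1}$ otherwise. The layer contains exactly two paths between its poles.

The network has at most $6+4h(k+1)+k\le m$ links. To bound its skewness, delete the $k$ return links. A stage can be drawn as nested rhombi: place $A^q_i,B^q_i$ at $(\pm2^{-i},0)$ for even $i$ and at $(0,\pm2^{-i})$ for odd $i$. Stage 0 then takes the place of the gate, and each later stage hangs from a cut node. The result is planar.

**Demands and latencies.** For $n\ge2$, define

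$$\omega_n=\begin{cases}\frac h4\,\omega_{n-1}&\text{if layer $n$ has a return link,}\\[2pt] \frac h{h+1}\,\omega_{n-1}&\text{otherwise.}\end{cases}$$

Since $(h/(h+1))^{h}\ge1/e$, the values $\Omega_q=\omega_{qh+1}$ satisfy

$$\Omega_q\ge\frac h{11}\,\Omega_{q-1}\ge2\Omega_{q-1}.\tag{1}$$

Let $0<\delta\le1/2$. Layer $n\ge2$ has $h$ hosts, each with demand $2\delta^{n-1}/h$ from its $B$-pole to its $A$-pole. Its four ordinary links have slope $\omega_n/\delta^{n-1}$, and a return link has half this slope.

In the *layer routing*, each of these hosts splits its demand evenly over the two paths of its own layer. Every link of layer $n\ge2$ then has latency $\omega_n$. All limits below are for $\delta\to0$, with $h$ and $k$ fixed.

### 3.1 Social Optima

Under LI we have $\Phi=C^*$, so $PoA^{*0}=1$. The slopes in layers $n\ge2$ tend to infinity. For small $\delta$, these layers offer the switch hosts no path of smaller total slope. The optimal operator cost is therefore at least that of the switch, namely $2$ or $14$.

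### 3.2 Idle Equilibrium

Consider the equilibrium under the assumption that leaves the gate idle. Let $\Phi_0$ be the minimum of $\Phi$ in the switch alone. The switch equilibrium together with the layer routing has $\Phi=\Phi_0+O(\delta)$, so the equilibrium has $\Phi\le\Phi_0+O(\delta)$.

As the slopes in layers $n\ge2$ diverge, the flows on these layers tend to zero. Every limit point of the equilibria is thus a feasible pattern of the switch with $\Phi\le\Phi_0$. Hence the link flows in the switch converge to those of its idle equilibrium.

Let $H_n$ be the union of layers $1,\dots,n$, which is connected. We have just shown $w(H_1)\to0$. Suppose that $w(H_{n-1})\to0$, and let $\ell$ be a link of layer $n$.

- If only hosts of later layers use $\ell$, then $f_\ell\le4\delta^n$ and $w_\ell\le4\delta\omega_n$.
- Otherwise $\ell$ lies on a used path whose ends are in the switch or in $H_{n-1}$. Such a path enters and leaves the layers $n,n+1,\dots$ at nodes of $H_{n-1}$. So $\ell$ lies on a subpath between two nodes of $H_{n-1}$. This subpath is shortest for the perceived costs of its host, which gives $w_\ell\le2w(H_{n-1})$.

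By induction, all latencies in the braid tend to zero. The operator cost tends to $2$ or $14$. By §3.1, the Price of Anarchy to operators tends to $1$. In particular, the optimal operator cost is at most $15$ for small $\delta$.

### 3.3 Active Equilibrium

Under the other assumption, the switch equilibrium together with the layer routing is an exact equilibrium. To check this, note that a host of layer $n$ perceives the cost $\nu=(1+\chi/h)\omega_n$ on each link of its layer, and the plain latency elsewhere.

*Hosts of a layer without a return link.* Their paths cost $2\nu$. Their poles are not adjacent and touch only layers $n-1$ and $n$. Since $\omega_{n-1}\ge\nu$, every path between the poles costs at least $2\nu$.

*Hosts of layer $n=qh+1$ with $q\ge1$.* Define a potential with the values

- $3\nu i/h$ at $A^{q-1}_i$ and $B^{q-1}_i$, for $0\le i\le h$;
- $0$ at all other nodes of the switch and of the stages before $q-1$;
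- $\nu$ at $B^q_0$, and $2\nu$ at all remaining nodes.

It increases by $\nu$ on each link of the two used paths. On the ordinary links of stage $q-1$, it changes by $3\nu/h\le\omega_{n-1}$, which is the smallest latency in that stage. On the next return link, if there is one, it changes by $\nu\le2\Omega_q\le\Omega_{q+1}$. It is constant across all other links.

*Switch hosts.* The potential of such a host has the same value at $A^0_1$ and $B^0_1$. Give this value to all nodes outside the switch. The only new link across which the potential can change is the first return link. The change is at most the perceived cost of a diamond link, which is at most $2\omega_1\le\Omega_1$.

All hosts are thus in equilibrium. The last stage has $4h$ links of latency at least $\Omega_k/e$. By (1), the operator cost is at least $h\Omega_k\ge(h/8)(h/11)^k$. Dividing by $15$ and using $h\ge m/(6(k+1))$, we obtain a Price of Anarchy of at least

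$$\Big(\frac h{120}\Big)^{k+1}\ge\Big(\frac m{720(k+1)}\Big)^{k+1}.$$

In both equilibria, the end-host cost tends to that of the switch. Hence $PoA^{*+}$ tends to $17/16$ or $77/76$. Choosing $\delta$ small enough proves Theorem 1. ∎

A wide spread of demands is necessary for such growth. Suppose that latencies are affine and the total demand is at most $R$ times the smallest demand. A link used by host $i$ has $w_\ell\le2C^*(\mathbf F)/d_i$. The end-host Price of Anarchy is at most $3/2$ under both assumptions [6, 15]. For an operator optimum $\mathbf F^\#$, it follows that $w_\ell\le3R\,C^\#(\mathbf F^\#)$, which also holds for unused links. The Price of Anarchy to operators is then at most $3mR$.

## 4 The Benefits of Planarity

Within one stage of the braid, latencies never increase. They only add up along paths, and each return link turns such a sum into the latency of a single link. The next theorem shows that, for affine latencies and LI, no network does substantially worse.

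**Theorem 2.** *For every $p\ge1$ there is a constant $C_p$ with the following property. In every network of §2.1 with $m$ links and skewness at most $k<m$,*

$$PoA^{\#0}\le m^{2p-2}\Big(\frac{C_p\,m}{k+1}\Big)^{k+1},\qquad PoA^{\#+}\le m^{8p-2}\Big(\frac{C_p\,m}{k+1}\Big)^{k+1}.$$

Fix an equilibrium $\mathbf F$ with link flows $f_\ell$ and latencies $w_\ell$. Fix an operator optimum $\mathbf F^\#$ with link flows $g_\ell$ and cost $\mathrm{OPT}$. Number the links so that $f_1\ge\dots\ge f_m$, and put $S_j=w_1+\dots+w_j$. We use the parameters

$$\varepsilon=\begin{cases}1&\text{under LI,}\\ m^{-2}&\text{under PI,}\end{cases}\qquad \beta=\frac{\varepsilon^3}2,\qquad \eta=\frac\beta{\kappa m^2},\qquad U=\frac{\eta^{1-p}}\beta\,\mathrm{OPT}.$$

Up to a factor depending only on $p$, $U$ equals $m^{2p-2}\,\mathrm{OPT}$ under LI and $m^{8p-2}\,\mathrm{OPT}$ under PI.

### 4.1 Exchanges

An *exchange* is a triple $(i,P,Q)$, where host $i$ uses path $P$ in $\mathbf F$ and path $Q$ in $\mathbf F^\#$. Its *weight* is $F_{i,P}F^\#_{i,Q}/d_i$. The exchanges with $\ell\in P$ have total weight $f_\ell$, and those with $\ell\in Q$ have total weight $g_\ell$. The equilibrium condition gives $w(P)\le\kappa\,w(Q)$. For $\theta>0$, define

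$$\Gamma(\theta)=\sum_\ell w_\ell\min(1,g_\ell/\theta).$$

**Lemma 1.** *(a) Every set of exchanges of total weight at least $\theta$ contains one with $w(Q)\le\Gamma(\theta)$.*

*(b) Every link satisfies $w_\ell\min(1,f_\ell/\theta)\le\kappa\,\Gamma(\theta)$.*

*Proof.* (a) At most a fraction $\min(1,g_\ell/\theta)$ of the set, by weight, has $\ell\in Q$. So the weighted average of $w(Q)$ is at most $\Gamma(\theta)$.

(b) Assume $f_\ell>0$. Applying (a) to the exchanges with $\ell\in P$ gives $w_\ell\le\kappa\Gamma(f_\ell)$. Moreover, $\min(1,f_\ell/\theta)\,\Gamma(f_\ell)\le\Gamma(\theta)$ holds term by term. ∎

### 4.2 Faces

Orient the links arbitrarily. Delete at most $k$ links to obtain a connected plane graph. Each remaining link has a left and a right face. To a deleted link, assign the outer face on both sides.

The circulations of the plane graph are exactly the vectors

$$\ell\mapsto\psi(\mathrm{left}(\ell))-\psi(\mathrm{right}(\ell)),\tag{2}$$

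where $\psi$ is a real function on the faces. They form a subspace of codimension at most $k$ in the space of all circulations of the network.

For a link set $X$, let $V(X)$ be the span of the circulations (2) and the circulations supported on $X$. Write $\vec P$ for the signed incidence vector of a path $P$. An exchange is *spanned* by $X$ if $\vec P-\vec Q\in V(X)$.

The following lemma is the core of the argument. If nearly all exchanges are spanned, a link inherits only an $O(1/m)$ fraction of the total latency of the links before it.

**Lemma 2.** *Let $f_j>0$. Then $\Gamma(\beta f_j)\le3S_{j-1}+2U$. Moreover, if the exchanges not spanned by a link set $X$ have total weight less than $\beta f_j$, then*

$$w_j\le100\kappa^2\big(w(X)+U+S_{j-1}/m\big).$$

The proof (Appendix A.2) represents the spanned exchanges by a vector on each face, with one coordinate per host. It normalizes these vectors into the $\ell_1$ unit ball, which produces new circulations by (2). The hosts' potential differences sum to zero against these circulations, and this identity bounds $w_j$.

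### 4.3 Price of Anarchy

We now prove Theorem 2. Start with $X=\emptyset$, and scan the links of positive flow in order. At link $j$, proceed as follows.

- If the unspanned exchanges have total weight less than $\beta f_j$, *accept* $j$ and move on.
- Otherwise, Lemmas 1(a) and 2 give an unspanned exchange with $w(P\cup Q)\le(\kappa+1)(3S_{j-1}+2U)$. Add $P\cup Q$ to $X$, and start a new *phase* at the same link.

Every new phase increases the dimension of $V(X)$, so there are at most $k+1$ phases.

Let $W$ be the sum of $w(X)$, $U$, and the latencies of all accepted links. Initially $W=U$. Consider a phase that starts with $W=W_0$, and put $K=100\kappa^2$. By Lemma 2, accepting a link increases $W$ by at most $KW_0+KW/m$. After $n\le m$ acceptances in this phase,

$$W\le e^K(1+Kn)\,W_0 .$$

Enlarging $X$ at the end of the phase multiplies $W$ by at most $3\kappa+4$. The whole phase therefore multiplies $W$ by at most $K'(1+n)$, where $K'\ge1$ depends only on $p$.

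At most $m$ links are accepted in total. By the inequality of arithmetic and geometric means, the final value satisfies

$$W\le\Big(K'\Big(1+\frac m{k+1}\Big)\Big)^{k+1}U\le\Big(\frac{2K'm}{k+1}\Big)^{k+1}U .$$

Links without flow contribute at most $\sum_\ell c_\ell(0)\le\mathrm{OPT}$. Thus $C^\#(\mathbf F)\le W+\mathrm{OPT}$, which proves Theorem 2. ∎

For $m<110(k+1)$, the lower bound stated in §1.2 is below $1$ and holds trivially. The last row of Table 1 follows from Theorem 1 with $k+1=\lfloor m/1440\rfloor$ and Theorem 2 with $k=m-1$.

The two theorems also delimit the Value of Information. For affine latencies, the largest factor by which perfect information can lower the operator cost is $(\Theta(m/(k+1)))^{k+1}$. The largest factor by which it can raise that cost obeys the same bounds, with an additional factor $m^6$ in the upper bound.

## 5 Related Work

The operator cost, the Value of Information, and the ladder used in our first switch are due to Scherrer, Perrig, and Schmid [16]. Their bounds concern specific families of networks. We know of no earlier published worst-case bounds for this cost on general or planar networks.

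For the end-host cost, LI equilibria are Wardrop equilibria, whose Price of Anarchy was determined by Roughgarden and Tardos [15] and Roughgarden [13]. Benita et al. [4] show that this ratio does depend on the topology when users consider only routes of comparable free-flow length. The dependence found here needs no restriction on routes and comes from the objective.

PI equilibria are the equilibria of atomic splittable routing [12]. Their end-host Price of Anarchy is bounded in terms of $p$ alone [6, 14]. Comparing them with Wardrop equilibria is the subject of the price of collusion [9]. Other notions of information concern knowledge of the available links [1] or of a random network state [17].

The closest predecessor of Theorem 1 is the Fibonacci construction of Lin, Roughgarden, Tardos, and Walkover [10]. It shows that latencies can compound exponentially in multicommodity networks. It concerns the maximum path latency and uses directed links with nonlinear latency functions. The braid uses undirected links and linear functions, and its growth is matched by an upper bound for every skewness.

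Representing planar flows by values on faces is classical [8, 11], and its extension by homology classes underlies flow algorithms on surfaces [5]. Under LI, the normalization in Appendix A.1 is the radial retraction onto a ball, whose Lipschitz property is well known [7]. Under PI, we need a map that is also nearly monotone in the Euclidean sense. This requirement is an approximate analogue of the complete accretivity of Bénilan and Crandall [3].

## 6 Conclusion

The small operator costs found in [16] do not extend to general networks, even with linear latencies. For affine latencies, LI, and fixed skewness, each link that must be deleted to reach planarity costs operators one factor of order $m$ in the worst case. Neither publishing nor withholding information is safe in general, since either choice can be exponentially worse than the other.

Our PI bounds are not tight. We do not know whether the factor $m^6$ can be removed for affine latencies, even on planar networks. The exact exponent for $p>1$ is also open, as is the PI case in which end-hosts belong to several origin-destination pairs.

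## A Proofs

Throughout, $\|\cdot\|$ is the $\ell_1$ norm on $\mathbb R^I$. A *sign vector* of $x$ is a vector $s\in[-1,1]^I$ with $s_i=\operatorname{sgn}x_i$ whenever $x_i\ne0$.

### A.1 Faces: The Normalization Map

**Lemma 3.** *Let $0<\varepsilon\le1$ and $\tau>0$. There is a map $\pi$ from $\mathbb R^I$ to its $\ell_1$ unit ball with the following properties. For all $u,x\in\mathbb R^I$ and every sign vector $s$ of $x$, the difference $\Delta=\pi(u+x)-\pi(u)$ satisfies*

*(a) $\langle\Delta,s\rangle\ge0$, and $\langle\Delta,s\rangle\ge\min(1,\|x\|/\tau)$ if $u=0$;*

*(b) $\|\Delta\|\le4\varepsilon^{-2}\|x\|/\max(\tau,\|u\|,\|u+x\|)$;*

*(c) $\langle\Delta,x\rangle\ge-4\varepsilon\|x\|\min(1,\|x\|/(\varepsilon\tau))$.*

*Proof.* For real $t$, let $\bar t$ be the point of $[-1,1]$ nearest to $t$, and put

$$\xi(t)=\varepsilon t+(t-\bar t)/\varepsilon .$$

The function $\xi$ is odd, increasing, and $(2/\varepsilon)$-Lipschitz, and $|\xi|$ is convex. We apply these operations to vectors coordinatewise.

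Let $N$ be the norm with unit ball $\{u:\|\xi(u)\|\le1\}$. Then $\varepsilon\|u\|\le N(u)\le\|u\|$. Define

$$\lambda(u)=\max(\varepsilon\tau,N(u)),\qquad\pi(u)=\xi(u/\lambda(u)).$$

We have $\|\pi(u)\|\le1$, with equality if $N(u)\ge\varepsilon\tau$. Otherwise, $\|\pi(u)\|\ge\|u\|/\tau$. Since $\pi(0)=0$ and $\langle\pi(x),s\rangle=\|\pi(x)\|$, the claim for $u=0$ follows.

Put $u'=u+x$, $\lambda=\lambda(u)$, and $\lambda'=\lambda(u')$. The remaining claims are unchanged if we swap $u$ and $u'$ and negate $x$ and $s$. So assume $\lambda'\ge\lambda$.

*Claims (a) and (b).* Write $\Delta=\Delta_1+\Delta_2$ with

$$\Delta_1=\xi(u'/\lambda')-\xi(u/\lambda'),\qquad\Delta_2=\xi(u/\lambda')-\xi(u/\lambda).$$

If $\lambda'=\lambda$, then $\Delta_2=0$. Otherwise $\|\pi(u')\|=1$, and

$$\|\Delta_2\|=\|\pi(u)\|-\|\xi(u/\lambda')\|\le\|\pi(u')\|-\|\xi(u/\lambda')\|\le\|\Delta_1\|.$$

The coordinates of $\Delta_1$ have the signs of $x$, so $\langle\Delta_1,s\rangle=\|\Delta_1\|$. This proves (a). Further, $\|\Delta\|\le2\|\Delta_1\|\le4\|x\|/(\varepsilon\lambda')$ and $\lambda'\ge\varepsilon\max(\tau,\|u\|,\|u'\|)$. This proves (b).

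*Claim (c).* If $\lambda'=\lambda$, then $\langle\Delta,x\rangle\ge0$. Otherwise put $b=1-\lambda/\lambda'$. Since $b\lambda'=\lambda'-\lambda\le N(x)\le\|x\|$, we have

$$0<b\le\min(1,\|x\|/(\varepsilon\tau)).$$

Let $t=u/\lambda$ and $\sigma=(t-\bar t)/\varepsilon$, and define $t',\sigma'$ from $u'$ in the same way. Then $\pi(u)=\varepsilon t+\sigma$ and

$$\varepsilon\|t\|+\|\sigma\|\le1=\varepsilon\|t'\|+\|\sigma'\|.$$

In particular, $|t_i|\le2$ for all $i$, and

$$\|\sigma'\|-\|\sigma\|\ge\varepsilon(\|t\|-\|t'\|)\ge\varepsilon(\|u\|-\|u'\|)/\lambda'\ge-\varepsilon\|x\|/\lambda'.\tag{3}$$

From $t'-t=x/\lambda'-bt$, we obtain

$$\varepsilon\langle t'-t,x\rangle\ge-2\varepsilon b\|x\|.\tag{4}$$

Next, put $y=\sigma'-\sigma$. Substituting $t=\bar t+\varepsilon\sigma$ and $t'=\bar t'+\varepsilon\sigma'$ gives

$$x/\lambda'=t'-(1-b)t=(1-b)(\bar t'-\bar t)+b\,\bar t'+\varepsilon(y+b\sigma).$$

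We take the inner product of $y$ with the three terms on the right.

- $\langle y,\bar t'-\bar t\rangle\ge0$, because $\sigma_i$ and $\bar t_i$ are non-decreasing functions of $t_i$.
- $\langle y,\bar t'\rangle\ge\|\sigma'\|-\|\sigma\|$, because $\bar t'$ is a sign vector of $\sigma'$.
- $\langle y,y+b\sigma\rangle\ge-b^2\langle\sigma,\sigma\rangle/4\ge-b^2/4$, by completing the square.

With (3) and $b\lambda'\le\|x\|$, this yields

$$\langle y,x\rangle\ge-\varepsilon b\|x\|-\varepsilon b^2\lambda'/4\ge-\tfrac54\varepsilon b\|x\|.$$

Since $\Delta=\varepsilon(t'-t)+y$, adding (4) proves (c). ∎

### A.2 Faces: Proof of Lemma 2

Put $\tau=f_j$, and define

$$M_\ell=\max(f_\ell,\tau),\qquad E_\ell=w_\ell\min(1,g_\ell/M_\ell),\qquad E=\sum_\ell E_\ell .$$

**Step 1: Comparison with the optimum.** Since $M_\ell=\tau$ for $\ell\ge j$,

$$\Gamma(\theta\tau)\le S_{j-1}+E/\theta\qquad\text{for }0<\theta\le1.\tag{5}$$

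We bound $E_\ell$ in three cases.

- If $g_\ell\ge f_\ell$, then $E_\ell\le w_\ell\le c_\ell(g_\ell)$.
- If $g_\ell=tf_\ell$ with $\eta\le t<1$, then $c_\ell(g_\ell)\ge t^pw_\ell$. Hence $E_\ell\le tw_\ell\le\eta^{1-p}c_\ell(g_\ell)$.
- If $g_\ell<\eta f_\ell$, then $E_\ell\le\eta w_\ell\min(1,f_\ell/\tau)\le\eta\kappa\Gamma(\tau)$ by Lemma 1(b).

Summing and using (5), we get $E\le\beta U+(\beta/m)(S_{j-1}+E)$. As $\beta/m\le1/2$, it follows that

$$E/\beta\le2U+2S_{j-1}/m,\qquad\Gamma(\beta\tau)\le3S_{j-1}+2U.\tag{6}$$

This proves the first claim. For the second, suppose that the unspanned exchanges weigh less than $\beta\tau\le\tau/2$. We may assume $j\notin X$.

**Step 2: A zero-sum identity.** For each link, define $z_\ell\in\mathbb R^I$ by letting its $i$-th coordinate be the weighted sum of $\vec P_\ell-\vec Q_\ell$ over the spanned exchanges of host $i$. Each coordinate of $z$ is a circulation in $V(X)$. So there is a map $\psi$ from the faces to $\mathbb R^I$ with

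$$z_\ell=\psi(\mathrm{left}(\ell))-\psi(\mathrm{right}(\ell))\qquad\text{for all }\ell\notin X.$$

After adding a constant vector, we have $\psi(\mathrm{right}(j))=0$.

Let $\gamma_\ell\in\mathbb R^I$ list the increases of the node potentials $\phi_i$ along the oriented link $\ell$. Its entries have absolute value at most $\kappa w_\ell$. With the map $\pi$ of Lemma 3, set

$$T_\ell=\big\langle\pi(\psi(\mathrm{left}(\ell)))-\pi(\psi(\mathrm{right}(\ell))),\ \gamma_\ell\big\rangle .$$

In each coordinate, the first factor is a circulation of the form (2), and the second is a potential difference. Consequently,

$$\sum_\ell T_\ell=0,\qquad|T_\ell|\le2\kappa w_\ell.\tag{7}$$

**Step 3: The individual terms.** We claim that every $\ell\notin X$ satisfies

$$T_\ell\ge\tfrac12w_\ell\,\mathbf 1_{\ell=j}-16\kappa\varepsilon^{-2}E_\ell-6\kappa^2\chi\varepsilon\,\Gamma(\beta\tau).\tag{8}$$

If $w_\ell=0$ or $g_\ell>M_\ell/4$, then $E_\ell\ge w_\ell/4$, and (8) follows from (7). So assume $w_\ell>0$ and $g_\ell\le M_\ell/4$. In the equilibrium, each host then crosses $\ell$ in at most one direction, because its potential strictly increases when it does so.

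Define $x\in\mathbb R^I$ by letting $x_i$ be the weighted sum of $\vec P_\ell$ over the exchanges of host $i$. We sum over *all* its exchanges under PI, and over the *spanned* ones under LI. There is no cancellation within a coordinate, so

$$f_\ell-\tfrac\tau2\le\|x\|\le f_\ell,\qquad\|z_\ell\|\ge f_\ell-\tfrac\tau2-g_\ell,\qquad\|z_\ell-x\|\le g_\ell+\chi\min(f_\ell,\beta\tau).\tag{9}$$

The equilibrium condition says that, for some sign vector $s$ of $x$,

$$\gamma_\ell=w_\ell\,s+\chi\,c'_\ell(f_\ell)\,x .$$

Put $u=\psi(\mathrm{right}(\ell))$. Reversing the orientation of $\ell$ leaves $T_\ell$ unchanged, so we may assume $\|u+z_\ell\|\ge\|u\|$. For $\ell=j$ this already holds, with $u=0$. Then $\|u+z_\ell\|\ge\|z_\ell\|/2$, and

$$\max(\tau,\|u+z_\ell\|)\ge M_\ell/4.\tag{10}$$

Indeed, this is clear if $f_\ell\le4\tau$. Otherwise $M_\ell=f_\ell$, and (9) gives $\|z_\ell\|\ge5f_\ell/8$.

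With $\Delta=\pi(u+x)-\pi(u)$, we have

$$T_\ell=w_\ell\langle\Delta,s\rangle+\chi\,c'_\ell(f_\ell)\langle\Delta,x\rangle+\langle\pi(u+z_\ell)-\pi(u+x),\gamma_\ell\rangle .$$

Let $\rho=w_\ell\min(1,f_\ell/(\beta\tau))$. By Lemma 1(b), $\rho\le\kappa\Gamma(\beta\tau)$. We bound the three terms.

- By Lemma 3(a), the first term is non-negative. For $\ell=j$ it is at least $w_j/2$, since $\|x\|\ge\tau/2$.
- By Lemma 3(c), $f_\ell c'_\ell(f_\ell)\le pw_\ell$, and $\beta\le\varepsilon$, the second term is at least $-4p\chi\varepsilon\rho$.
- By Lemma 3(b), (9), and (10), the third term has absolute value at most
$$4\kappa\varepsilon^{-2}w_\ell\Big(\frac{4g_\ell}{M_\ell}+\chi\frac{\min(f_\ell,\beta\tau)}\tau\Big)=16\kappa\varepsilon^{-2}E_\ell+2\kappa\chi\varepsilon\rho .$$

Together, these bounds give (8).

**Step 4: Summation.** Sum (8) over $\ell\notin X$, and use (7) for the links in $X$. This yields

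$$w_j\le4\kappa\,w(X)+32\kappa\varepsilon^{-2}E+12\kappa^2\chi\varepsilon m\,\Gamma(\beta\tau).$$

We have $\varepsilon^{-2}\le1/\beta$ and $\chi\varepsilon m\le1/m$. By (6), therefore,

$$w_j\le100\kappa^2\big(w(X)+U+S_{j-1}/m\big).\qquad∎$$
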